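\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Minimax Optimality of Direct Bias-Correction Term Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

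\begin{document}
\maketitle

\begin{abstract}
This study asks whether the average treatment effect (ATE) can be estimated optimally by estimating only its bias-correction term, without fitting a propensity score and without using the outcomes to construct the weights. Let the bias-correction term and the outcome regression belong to two symmetric convex classes, and let the covariate distribution be arbitrary. We prove that the answer is yes, up to logarithms, whenever both classes have type~2. This covers linear models, balls of reproducing kernel Hilbert spaces, H\"older balls, and Lipschitz balls, in any combination. For each such pair, the minimax error over all estimators is $n^{-1/2}+\lambda_n$ up to logarithms. Here $\lambda_n$ is the supremum of $\delta\eta\cdot m/n$ over sets of $m\le n$ points on which the two classes contain cubes of half-widths $\delta$ and $\eta$. A weighting estimator built from one pass of Riesz regression attains this rate, and it is semiparametrically efficient when $\lambda_n$ is slightly smaller than $n^{-1/2}$. In contrast, weighting by the inverse of any out-of-sample propensity score estimate incurs an error of order at least $\min\{\delta\eta,m/n\}$ for $\delta\le\eta$. For equally smooth H\"older classes, this doubles the smoothness needed for $\sqrt n$-consistency. Finally, if the type-2 condition is dropped for either class, all outcome-free weights can be polynomially suboptimal.
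\end{abstract}

\section{Introduction}
We study how accurately the average treatment effect (ATE) can be estimated by weighting. \citet{Kato2025} argues, from Vapnik's principle of avoiding intermediate problems, that the weights should be estimated directly rather than through a propensity score. That study unifies Riesz regression and covariate balancing as Bregman divergence minimization and bounds the $L_2$ error of the fitted weights. However, the $L_2$ error is itself an intermediate criterion. We examine the principle in terms of the error for the ATE.

\subsection{ATE estimators and bias correction}
The data are $n$ independent copies $(X_i,D_i,Y_i)$ of $(X,D,Y)$. The covariate $X$ lies in a Borel set $\cX\subset\R^K$, the treatment is $D\in\{1,0\}$, and $Y=Y(D)$ for potential outcomes $Y(1)$ and $Y(0)$. The target is $\tau_0\coloneqq\E[Y(1)-Y(0)]$. Write $e_0(X)\coloneqq P_0(D=1\mid X)$ and $\mu_0(d,X)\coloneqq\E[Y(d)\mid X]$, and fix $c_0\in(0,1/4]$.

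\begin{assumption}\label{asm:basic}
Given $X$, the pair $(Y(1),Y(0))$ is independent of $D$. Almost surely, $c_0\le e_0(X)\le1-c_0$ and $|Y(1)|,|Y(0)|\le1$.
\end{assumption}

\noindent\textbf{Bias-correction term.} Define
\[
h_0(d,x)\coloneqq\frac{\one[d=1]}{e_0(x)}-\frac{\one[d=0]}{1-e_0(x)}.
\]
If $h_0$ and $\mu_0$ were known, we could use the augmented inverse probability weighting (AIPW) estimator
\[
\widetilde\tau_n\coloneqq\frac1n\sum_{i=1}^n\Big(\mu_0(1,X_i)-\mu_0(0,X_i)+h_0(D_i,X_i)\big(Y_i-\mu_0(D_i,X_i)\big)\Big).
\]
It is unbiased with variance $V^*/n$, where $V^*$ is the efficiency bound of \citet{Hahn1998}. We compare two feasible families of inverse probability weighting (IPW) estimators.
\begin{description}
\item[Direct IPW estimators.] These have the form $\frac1n\sum_i\widehat h_i(D_i)Y_i$, where $\widehat h_i(1)$ and $\widehat h_i(0)$ are functions of $X_1,\dots,X_n$ and $(D_j)_{j\ne i}$. All weights that do not use the outcomes can be written in this way.
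\item[Inversion IPW estimators.] These are the direct IPW estimators with $\widehat h_i(1)=1/\widehat e_i$ and $\widehat h_i(0)=-1/(1-\widehat e_i)$ for some $\widehat e_i\in(0,1)$. They include IPW with any leave-one-out or cross-fitted regression of $D$ on $X$.
\end{description}
Given function classes $\cH$ and $\cM$ on $\cX$, let $\cP$ be the set of distributions that satisfy Assumption~\ref{asm:basic} and for which, for both $d$, the functions $h_0(d,\cdot)$ and $\mu_0(d,\cdot)$ agree almost surely with members of $\cH$ and $\cM$, respectively. The distribution of $X$ is unknown and unrestricted. The minimax error is
\[
R_n\coloneqq\inf_{\widehat\tau}\sup_{P_0\in\cP}\big(\E(\widehat\tau-\tau_0)^2\big)^{1/2}.
\]
Restricting the infimum to the two families defines $R_n^{\rm dir}$ and $R_n^{\rm inv}$, so $R_n\le R_n^{\rm dir}\le R_n^{\rm inv}$. Vapnik's principle suggests that the first inequality is tight and the second is not.

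\subsection{Our contributions}
This study makes three contributions: (i) we determine $R_n$ and $R_n^{\rm dir}$, up to logarithms, for every pair of symmetric convex classes of type~2, and find that they coincide; (ii) we show that $R_n^{\rm inv}$ can be polynomially larger for such classes; (iii) we show that the type-2 condition cannot be dropped for either class.

The first contribution is our main result (Theorem~\ref{thm:main}). For a geometric quantity $\lambda_n$ of the pair $(\cH,\cM)$ and a type-2 constant $T$, we prove
\[
n^{-1/2}+\frac{\lambda_n}{\log^2n}\ \lesssim\ R_n\ \le\ R_n^{\rm dir}\ \lesssim\ n^{-1/2}+T^2\lambda_n\log^{11}n .
\]
The constants depend only on $c_0$, and $T\lesssim\sqrt{\log n}$ in the standard examples. The two classes need not be related to each other; for instance, they may be balls for two arbitrary kernels. The estimator is also efficient when the last term is $o(n^{-1/2})$ (Theorem~\ref{thm:normal}). The second and third contributions are Theorems~\ref{thm:inv} and~\ref{thm:fail}.

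Earlier optimality results are of three kinds. First, conditionally on the covariates and the treatments, linear estimators are nearly minimax over convex outcome classes \citep{Donoho1994,Armstrong2021}. A model for $h_0$ cannot improve such a conditional risk. Balancing and imputation estimators are also efficient under various sufficient conditions \citep{Hirshberg2021,Han2026}. Second, sharp conditions for $\sqrt n$-consistency are known for particular pairs of classes. These include H\"older classes with a density bounded above and below, through higher-order influence functions \citep{Robins2008,Robins2009,Liu2017}, and approximately sparse models \citep{Bradic2019}. Third, \citet{GuEtAl2026}, \citet{Gu2026}, and \citet{HuSimchiLevi2026} improve on the product rate of double machine learning \citep{Chernozhukov2018} for black-box classes. Their lower bounds concern the worst classes with given approximation and stochastic errors. Our upper and lower bounds match for each individual pair of type-2 classes.

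We borrow several ideas. The quantity $\lambda_n$ is a scale-weighted version of the mutual fat-shattering dimension, which \citet{HuPeale2023} introduced to study multiaccuracy. Type~2 plays the role that quadratic convexity plays in \citet{Donoho1990}. Our weights combine the double cross-fitting of \citet{Newey2018} with averaged stochastic gradient descent \citep{Polyak1992}, whose products of independent matrices replace the series expansion of the inverse Gram matrix in \citet{Liu2017}. The lower bound uses moment matching \citep{Wu2016}, which \citet{Zeng2024} applied to the ATE with discrete covariates.

Below, $c$, $C$, and $n_0$ denote positive constants that depend only on $c_0$, and $\|\cdot\|$ is the Euclidean or operator norm.

\section{Bias-correction term estimation via one-pass Bregman divergence minimization}
\label{sec:method}
We condition on the covariates and treat one arm $d$ at a time. Put
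\[
A_i\coloneqq\one[D_i=d],\qquad r_i\coloneqq|h_0(d,X_i)|,\qquad\mu_i\coloneqq\mu_0(d,X_i),
\]
so that $\E[A_ir_i]=1$. With the squared loss, the part of the Bregman objective of \citet{Kato2025} that concerns this arm is proportional to $\sum_i\big(\frac12A_ir(X_i)^2-r(X_i)\big)$. This is the objective of Riesz regression \citep{Chernozhukov2021} and least-squares importance fitting \citep{Kanamori2009}. Its exact minimizer over a linear model inverts a random Gram matrix and is biased even when the model is correct. We instead take gradient steps on disjoint folds, which makes this bias decay geometrically.

\subsection{Groups and folds}
Set $\kappa\coloneqq c_0/4$, $L\coloneqq\lceil4\kappa^{-1}\log n\rceil$, and $\gamma\coloneqq3L$. A \emph{group} consists of a set $G\subset\{1,\dots,n\}$, a subspace $V\subset\R^G$, and a partition of $G$ into $6L$ folds, subject to the following condition. If the columns of $\Phi$ form an orthonormal basis of $V$ and $\phi_i^\top$ are its rows, then
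\begin{equation}\label{eq:fold}
\tfrac14I\prec\gamma\sum_{i\in B}\phi_i\phi_i^\top\prec I\qquad\text{for every fold }B.
\end{equation}
We allow $V=\{0\}$, in which case the weights below are zero. Label the folds $B^b_t$, where $b\in\{1,2,3\}$ and $1\le t\le2L$, and read $b$ modulo $3$. Let $I_b\coloneqq\bigcup_tB_t^b$ be the $b$-th block and $\Gamma^b_t\coloneqq\gamma\sum_{i\in B_t^b}A_i\phi_i\phi_i^\top$.

\subsection{Forward pass}
On each block, start from $\theta_0^b=0$ and compute
\[
\theta_t^b\coloneqq\theta_{t-1}^b+\gamma\sum_{i\in B_t^b}\phi_i\big(1-A_i\phi_i^\top\theta_{t-1}^b\big),\qquad
\overline\theta^{\,b}\coloneqq\frac1L\sum_{t=L+1}^{2L}\theta_t^b .
\]
Unit $i\in I_b$ receives the preliminary weight $\phi_i^\top\overline\theta^{\,b+1}$. These weights leave the imbalance
\[
z^b\coloneqq\sum_{i\in I_b}\big(1-A_i\phi_i^\top\overline\theta^{\,b+1}\big)\phi_i .
\]

\subsection{Backward pass}
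Block $b$ now absorbs the imbalance of block $b+1$. Put $v^b_{2L}\coloneqq z^{b+1}/L$ and
\[
v_s^b\coloneqq(I-\Gamma^b_{s+1})v^b_{s+1}+\one[s>L]\,z^{b+1}/L,\qquad s=2L-1,\dots,0 .
\]
The final weight of unit $i\in B_s^b$ is
\[
\widehat r_i\coloneqq\phi_i^\top\overline\theta^{\,b+1}+\gamma\phi_i^\top v_s^b .
\]
It depends neither on the outcomes nor on $D_i$. Given disjoint groups, we run both passes in each group and for each arm, and we set $\widehat h_i(d)\coloneqq(2d-1)\widehat r_i$. Units outside all groups receive weight zero. Our estimator is $\widehat\tau_n\coloneqq\frac1n\sum_i\widehat h_i(D_i)Y_i$, with the groups chosen in Section~\ref{sec:groups}.

\section{Automatic covariate balancing}
The weights balance $V$ almost exactly. Moreover, their bias is a product of two approximation errors and contains no estimation error. We write $\dist(f,V)$ for the Euclidean distance from $V$ to the vector of values of $f$ on $G$.

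\begin{proposition}[Balance and remainder in one group]\label{prp:group}
Suppose that Assumption~\ref{asm:basic} holds. Fix a group that depends only on the covariates, and let $k=\dim V$, $\Delta_r=\dist(r,V)$, and $\Delta_\mu=\dist(\mu,V)$. Conditionally on the covariates,
\[
\E\Big\|\sum_{i\in G}(1-A_i\widehat r_i)\phi_i\Big\|^2\le Cn^{-3}.
\]
Furthermore,
\[
\sum_{i\in G}A_i\widehat r_iY_i=\sum_{i\in G}\big(\mu_i+A_ir_i(Y_i-\mu_i)\big)+Z+Z',
\]
where $Z$ and $Z'$ depend only on the observations in $G$ and satisfy
\[
\E Z=0,\qquad\E Z^2\le C(1+k+\Delta_r^2+\Delta_\mu^2),\qquad(\E Z'^2)^{1/2}\le C(\Delta_r\Delta_\mu+n^{-1/2}).
\]
\end{proposition}
We prove this in Appendix~\ref{app:group}. The remainder has the form that \citet{Newey2018} set as the goal for simple semiparametric estimators. Here it holds for any fixed design that satisfies \eqref{eq:fold}.

\section{Estimation error analysis}
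It remains to choose the groups and to show that no estimator, linear or not, can do substantially better.

\subsection{Model}
For a class $\cF$ and a finite list $S$ of points, let $\cF|_S\subset\R^S$ be the set of restrictions, and let $\|v\|_{\cF,S}\coloneqq\inf\{t>0:v\in t\,\cF|_S\}$.

\begin{assumption}\label{asm:class}
The classes $\cH$ and $\cM$ consist of measurable functions and are convex and symmetric about zero. They contain the constants $6$ and $1$, respectively. Each has a countable subclass whose restrictions to any finite set are dense in those of the class.
\end{assumption}
The constant $6$ leaves room around the randomized experiment, where $|h_0|=2$. The last condition serves only for measurability. The classes may be unbounded and may depend on $n$.

\begin{definition}[Type 2]
A class $\cF$ has type~2 with constant $T\ge1$ at sample size $n$ if
\[
\E\Big\|\sum_jg_ja_jf_j|_S\Big\|_{\cF,S}\le T
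\]
whenever $|S|\le n$, the $f_j$ are finitely many members of $\cF$, $\sum_ja_j^2\le1$, and the $g_j$ are independent standard normal variables.
\end{definition}

\begin{definition}[Joint width]
A triple $(m,\delta,\eta)$ with $\delta,\eta\in[0,1]$ is \emph{attained} if some set $S$ of $m$ points satisfies $[-\delta,\delta]^S\subset\cH|_S$ and $[-\eta,\eta]^S\subset\cM|_S$. The joint width is
\[
\lambda_n\coloneqq\sup\Big\{\delta\eta\,\frac mn:\ (m,\delta,\eta)\text{ is attained and }m\le n\Big\}.
\]
\end{definition}
Thus, the flexibility of one class matters only at points where the other class is also flexible.

\subsection{Choice of the groups}\label{sec:groups}
Fix increasingly fine partitions $\cC_n$ of $\cX$, with at most $\log n$ cells for $n\ge3$, that generate the Borel $\sigma$-field. The next lemma is the main geometric step. It converts the absence of large common cubes into linear approximations of both classes.

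\begin{lemma}[Decomposition of the sample]\label{lem:decomp}
Suppose that Assumption~\ref{asm:class} holds and that both classes have type~2 with constant $T$. For $n\ge n_0$ and all $x_1,\dots,x_n\in\cX$, we can measurably choose at most $C\log^2n$ disjoint groups $(G_q,V_q)$ with the following properties.
\begin{enumerate}
\item[(i)] At most $C\log^7n$ indices lie in no group, and $\sum_q\dim V_q\le Cn/\log^3n$.
\item[(ii)] If $h\in\cH$ and $\mu\in\cM$ satisfy $|h(x_i)|\le1/c_0$ and $|\mu(x_i)|\le1$ for all $i$, then
\[
\sum_q\dist(h,V_q)\dist(\mu,V_q)\le C\big(1+T^2n\lambda_n\log^{11}n\big).
\]
\item[(iii)] If $u$ is constant on the cells of $\cC_n$ and $|u|\le1/c_0$, then $\dist(u,V_q)\le C/n$ for all $q$.
\end{enumerate}
\end{lemma}
Appendix~\ref{app:decomp} contains the proof. These groups define $\widehat\tau_n$; for $n<n_0$, we set $\widehat\tau_n=0$.

\subsection{Minimax optimality}
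\begin{theorem}[Minimax rate and optimality of direct estimation]\label{thm:main}
Suppose that Assumption~\ref{asm:class} holds and that both classes have type~2 with constant $T$. For every $n\ge3$,
\[
c\Big(\frac1{\sqrt n}+\frac{\lambda_n}{\log^2n}\Big)\le R_n\le R_n^{\rm dir}\le C\Big(\frac1{\sqrt n}+T^2\lambda_n\log^{11}n\Big).
\]
The estimator $\widehat\tau_n$ attains the upper bound. The lower bound does not require type~2.
\end{theorem}
The two bounds are proved in Appendix~\ref{app:main}. We have not optimized the logarithmic factors.

\subsection{Linear models, RKHS, and smoothness classes}\label{sec:examples}
In the following examples, the classes are taken to contain the constants in Assumption~\ref{asm:class}. Appendix~\ref{app:examples} verifies the claims.

\paragraph{Linear models.} For the spans of two finite feature maps, $T=1$ and $\lambda_n=\min\{1,p^*/n\}$. Here $p^*$ is the largest number of points at which the feature vectors are linearly independent for both maps.

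\paragraph{Reproducing kernel Hilbert spaces (RKHS).} Consider balls of radii $\rho_1$ and $\rho_2$ in two separable RKHSs, with Gram matrices $\mathbf K_1(S)$ and $\mathbf K_2(S)$ on $S$. Then $T=1$ and, up to absolute constants,
\[
\lambda_n\asymp\sup_{1\le|S|\le n}\frac{|S|}n\,b_1(S)b_2(S),\qquad
b_j(S)\coloneqq\min\Big\{1,\ \rho_j\sqrt{\lambda_{\min}(\mathbf K_j(S))/|S|}\Big\}.
\]
The kernels need not share eigenfunctions.

\paragraph{Lipschitz classes.} Take the functions bounded by $6$ and $1$ that are $1$-Lipschitz for two continuous metrics, respectively. Then $T\lesssim\sqrt{\log n}$. A triple $(m,\delta,\eta)$ is attained exactly when some $m$ points are $2\delta$-separated in the first metric and $2\eta$-separated in the second. The class of all measurable functions bounded by a given constant also has $T\lesssim\sqrt{\log n}$.

\paragraph{H\"older classes.} For H\"older balls on $[0,1]^K$ with any exponents $\alpha,\beta>0$, we have $T\lesssim\sqrt{\log n}$ and $\lambda_n\asymp n^{-\min\{1,(\alpha+\beta)/K\}}$, with constants depending on the balls. This gives the threshold $\alpha+\beta=K/2$ of \citet{Robins2009} and \citet{Liu2017} without conditions on the density. Below the threshold, faster rates are available if the density is smooth \citep{Robins2008}.

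\subsection{Classes without type 2}
Convex hulls of large dictionaries need not have a small type-2 constant. For such classes, the outcomes can reveal which features should be balanced, and the conclusion of Theorem~\ref{thm:main} can fail.

\begin{theorem}[Both classes need the condition]\label{thm:fail}
For every $n\ge3$, there are two pairs $(\cH,\cM)$ satisfying Assumption~\ref{asm:class} such that
\[
R_n\le Cn^{-1/2}\qquad\text{and}\qquad R_n^{\rm dir}\ge cn^{-1/3}.
\]
In the first pair, $\cM$ has type~2 with constant $C\sqrt{\log n}$. In the second pair, $\cH$ does.
\end{theorem}
The construction is in Appendix~\ref{app:fail}.

\section{Efficiency of the IPW estimator}
When the parametric term dominates, the same weights attain the efficiency bound. We need neither a Donsker condition nor a condition on the product of estimation errors.

\begin{theorem}[Asymptotic normality]\label{thm:normal}
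Let $\cH$ and $\cM$ be fixed classes that satisfy Assumption~\ref{asm:class} and have type~2 with constant $T_n$ at sample size $n$. If $T_n^2\lambda_n\log^{11}n=o(n^{-1/2})$, then for every $P_0\in\cP$,
\[
n\,\E(\widehat\tau_n-\widetilde\tau_n)^2\to0\qquad\text{and}\qquad\sqrt n(\widehat\tau_n-\tau_0)\xrightarrow{\rm d}\mathcal N(0,V^*).
\]
\end{theorem}
The proof is part of Appendix~\ref{app:main}. By Theorem~\ref{thm:main}, no estimator is uniformly $\sqrt n$-consistent in mean square unless $\lambda_n=O(n^{-1/2}\log^2n)$.

\subsection{Comparison with propensity score inversion}
The inversion family differs from the direct family by requiring the weights of the two arms to come from one probability. This requirement has a cost.

\begin{theorem}[Cost of inversion]\label{thm:inv}
Suppose that Assumption~\ref{asm:class} holds. If $(m,\delta,\eta)$ is attained and $\delta\le\eta$, then
\[
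R_n^{\rm inv}\ge c\min\Big\{\delta\eta,\ \frac mn\Big\}.
\]
\end{theorem}
See Appendix~\ref{app:inv} for the proof. Direct estimation pays the product of $\delta\eta$ and $m/n$, whereas inversion pays at least their minimum. For H\"older balls with $\alpha\ge\beta$, optimizing over $m$ gives
\[
R_n^{\rm inv}\gtrsim n^{-(\alpha+\beta)/(\alpha+\beta+K)}.
\]
Hence, whatever learner is used, inversion needs $\alpha+\beta\ge K$ for the parametric rate. Direct estimation is efficient as soon as $\alpha+\beta>K/2$. The theorem does not cover in-sample fits, renormalized weights, or augmentation by an outcome regression.

\section{Conclusion}
For type-2 classes, estimating the bias-correction term alone is enough to attain the minimax rate for the ATE up to logarithms, and that rate is given by the joint width of the two classes. Inverting an out-of-sample propensity score can be polynomially worse. Our construction uses knowledge of the classes and may produce negative weights. The two passes are inexpensive, but we do not claim that the groups can be found in polynomial time for general classes.

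\begin{thebibliography}{99}\small
\bibitem[Armstrong and Koles\'ar(2021)]{Armstrong2021} T.~B. Armstrong and M.~Koles\'ar. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica}, 89, 2021.
\bibitem[Bradic et~al.(2019)]{Bradic2019} J.~Bradic, V.~Chernozhukov, W.~K. Newey, and Y.~Zhu. Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213, 2019.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{Cesa2006} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Chernozhukov et~al.(2018)]{Chernozhukov2018} V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21, 2018.
\bibitem[Chernozhukov et~al.(2021)]{Chernozhukov2021} V.~Chernozhukov, W.~K. Newey, V.~Quintas-Martinez, and V.~Syrgkanis. Automatic debiased machine learning via Riesz regression. arXiv:2104.14737, 2021.
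\bibitem[Donoho(1994)]{Donoho1994} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22, 1994.
\bibitem[Donoho et~al.(1990)]{Donoho1990} D.~L. Donoho, R.~C. Liu, and B.~MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{Annals of Statistics}, 18, 1990.
\bibitem[Dunagan and Vempala(2004)]{Dunagan2004} J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional spaces. \emph{Journal of Computer and System Sciences}, 68, 2004.
\bibitem[Elton(1983)]{Elton1983} J.~Elton. Sign-embeddings of $l_1^n$. \emph{Transactions of the American Mathematical Society}, 279, 1983.
\bibitem[Gu(2026)]{Gu2026} Y.~Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.
\bibitem[Gu et~al.(2026)]{GuEtAl2026} Y.~Gu, Q.~Yin, T.~Cai, and J.~Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.
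\bibitem[Hahn(1998)]{Hahn1998} J.~Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica}, 66, 1998.
\bibitem[Han and Ding(2026)]{Han2026} F.~Han and P.~Ding. Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692, 2026.
\bibitem[Hirshberg and Wager(2021)]{Hirshberg2021} D.~A. Hirshberg and S.~Wager. Augmented minimax linear estimation. \emph{Annals of Statistics}, 49, 2021.
\bibitem[Hu and Simchi-Levi(2026)]{HuSimchiLevi2026} H.~Hu and D.~Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026.
\bibitem[Hu and Peale(2023)]{HuPeale2023} L.~Hu and C.~Peale. Comparative learning: A sample complexity theory for two hypothesis classes. In \emph{Innovations in Theoretical Computer Science}, 2023. arXiv:2211.09101.
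\bibitem[Kanamori et~al.(2009)]{Kanamori2009} T.~Kanamori, S.~Hido, and M.~Sugiyama. A least-squares approach to direct importance estimation. \emph{Journal of Machine Learning Research}, 10, 2009.
\bibitem[Kato(2025)]{Kato2025} M.~Kato. Direct bias-correction term estimation for average treatment effect estimation. arXiv:2509.22122, 2025.
\bibitem[Liu et~al.(2017)]{Liu2017} L.~Liu, R.~Mukherjee, W.~K. Newey, and J.~M. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577, 2017.
\bibitem[Newey and Robins(2018)]{Newey2018} W.~K. Newey and J.~M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.
\bibitem[Polyak and Juditsky(1992)]{Polyak1992} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30, 1992.
\bibitem[Robins et~al.(2008)]{Robins2008} J.~Robins, L.~Li, E.~Tchetgen, and A.~van~der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2, 2008.
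\bibitem[Robins et~al.(2009)]{Robins2009} J.~Robins, E.~Tchetgen~Tchetgen, L.~Li, and A.~van~der Vaart. Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3, 2009.
\bibitem[Spielman and Srivastava(2012)]{Spielman2012} D.~A. Spielman and N.~Srivastava. An elementary proof of the restricted invertibility theorem. \emph{Israel Journal of Mathematics}, 190, 2012.
\bibitem[Stein(1970)]{Stein1970} E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem[Tropp(2012)]{Tropp2012} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.
\bibitem[Wu and Yang(2016)]{Wu2016} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62, 2016.
\bibitem[Zeng et~al.(2024)]{Zeng2024} Z.~Zeng, S.~Balakrishnan, Y.~Han, and E.~H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
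\end{thebibliography}

\appendix

\section{Preliminary}
We use the following known results.

\begin{proposition}[Restricted invertibility; \citealp{Spielman2012}]\label{prp:ri}
If $\phi_1,\dots,\phi_N\in\R^k$ satisfy $\sum_i\phi_i\phi_i^\top=I$, then some $\lfloor k/4\rfloor$ of them have a Gram matrix whose eigenvalues are all at least $k/(4N)$.
\end{proposition}

\begin{proposition}[Matrix Chernoff bound; \citealp{Tropp2012}]\label{prp:chernoff}
Let $W$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $\ell$, with $\E W=aI$. Then $\frac a2I\prec W\prec2aI$ with probability at least $1-2ke^{-a/(8\ell)}$.
\end{proposition}

\begin{proposition}[Exponential weights; \citealp{Cesa2006}]\label{prp:hedge}
Let $\cA$ be the convex hull of $p$ vectors, and let $F_1,\dots,F_n$ be any linear functionals bounded by $2$ on $\cA$. There is a rule that chooses $f_i\in\cA$ from $F_1,\dots,F_{i-1}$ and guarantees $\sup_{f\in\cA}\sum_iF_i(f-f_i)\le C\sqrt{n\log p}$.
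\end{proposition}

The Sauer--Shelah lemma implies that if a subset of $\{\pm1\}^N$ has more than $2^{N-1}$ elements, then its projection onto some set of at least $N/2$ coordinates contains every sign vector.

All lower bounds use the following observation. If $e_0=(1+t\sigma)/2$ for a function $\sigma$ with values $\pm1$ and $0\le t\le\delta/8\le1/8$, then
\begin{equation}\label{eq:twovalue}
h_0(1,\cdot)=\frac{2(1-t\sigma)}{1-t^2},\qquad h_0(0,\cdot)=-\frac{2(1+t\sigma)}{1-t^2}.
\end{equation}
Each has the form $a+a'\sigma$ with $|a|\le3$ and $|a'|\le\delta/2$. By Assumption~\ref{asm:class}, each belongs to $\cH|_S$ whenever $[-\delta,\delta]^S\subset\cH|_S$.

\section{Proof of Proposition~\ref{prp:group}}\label{app:group}
All expectations in this section are conditional on the covariates. For a random vector $W$, put $\|W\|_{L_2}\coloneqq(\E\|W\|^2)^{1/2}$. By \eqref{eq:fold}, $0\preceq\Gamma_t^b\preceq I$ and $\E\Gamma_t^b\succeq\kappa I$. Therefore,
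\begin{equation}\label{eq:contract}
\E(I-\Gamma_t^b)^2\preceq I-\E\Gamma_t^b\preceq(1-\kappa)I,\qquad(1-\kappa)^L\le n^{-4}.
\end{equation}

\subsection{An AIPW representation}
For the analysis only, define $\beta_0^b\coloneqq0$ and
\[
\beta_t^b\coloneqq(I-\Gamma_t^b)\beta_{t-1}^b+\gamma\sum_{i\in B_t^b}A_i\phi_iY_i,\qquad\overline\beta^{\,b}\coloneqq\frac1L\sum_{t=L+1}^{2L}\beta_t^b .
\]
Unrolling the backward pass gives
\begin{equation}\label{eq:unroll}
v_s^b=\frac1L\sum_{t=\max\{s,L+1\}}^{2L}(I-\Gamma_{s+1}^b)\cdots(I-\Gamma_t^b)\,z^{b+1},
\end{equation}
where an empty product is $I$. Unrolling $\beta_t^b$ then shows that
\[
\sum_{s=1}^{2L}\sum_{i\in B_s^b}\gamma A_iY_i\phi_i^\top v_s^b=(z^{b+1})^\top\overline\beta^{\,b}.
\]
Summing over $b$ and using the definition of $z^b$, we obtain
\begin{equation}\label{eq:aipw}
\sum_{i\in G}A_i\widehat r_iY_i=\sum_{b=1}^3\sum_{i\in I_b}\Big(\phi_i^\top\overline\beta^{\,b+2}+A_i\,\phi_i^\top\overline\theta^{\,b+1}\big(Y_i-\phi_i^\top\overline\beta^{\,b+2}\big)\Big).
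\end{equation}

\subsection{The error of one pass}
Fix a block and omit $b$. Let $\theta^*=\Phi^\top r$, $a=r-\Phi\theta^*$, and $\xi_i=1-A_ir_i$. Then $\|a\|=\Delta_r$, and the $\xi_i$ are independent, centered, and bounded by $C$. We have $\theta_t-\theta^*=U_t+W_t$, where $U_0=0$, $W_0=-\theta^*$, and
\[
U_t=(I-\Gamma_t)U_{t-1}+\gamma\sum_{i\in B_t}\phi_i\xi_i,\qquad
W_t=(I-\Gamma_t)W_{t-1}+\gamma\sum_{i\in B_t}\phi_iA_ia_i .
\]
Let $\overline U$ and $\overline W$ be their averages over $L<t\le2L$.

By induction, $U_{t-1}$ is centered, and it is independent of fold $t$. The cross terms in $\E U_tU_t^\top$ therefore vanish, and \eqref{eq:fold} and \eqref{eq:contract} give
\[
\|\E U_tU_t^\top\|\le(1-\kappa)\|\E U_{t-1}U_{t-1}^\top\|+C\gamma .
\]
Thus $\|\E U_tU_t^\top\|\le C\gamma$. For $t>s$, we have $\E U_tU_s^\top=(I-\E\Gamma_t)\E U_{t-1}U_s^\top$, whose norm is at most $C\gamma(1-\kappa)^{t-s}$. Summing over $s$ and $t$ yields $\|\E\overline U\,\overline U^\top\|\le C\gamma/L\le C$.

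Similarly, $\|W_t\|_{L_2}\le\sqrt{1-\kappa}\,\|W_{t-1}\|_{L_2}+\sqrt\gamma\,\|a|_{B_t}\|$. Since $\|\theta^*\|\le C\sqrt n$, the Cauchy--Schwarz inequality gives
\[
\|\overline W\|_{L_2}\le n^{-2}\|\theta^*\|+\frac{C\sqrt\gamma}L\sum_{t=1}^{2L}\|a|_{B_t}\|\le C(\Delta_r+1/n).
\]
With $E\coloneqq\Phi\overline W-a$, we have shown that
\begin{equation}\label{eq:pass}
\Phi\overline\theta-r=\Phi\overline U+E,\qquad\E\overline U=0,\qquad\E\overline U\,\overline U^\top\preceq CI,\qquad\|E\|_{L_2}\le C(\Delta_r+1/n).
\end{equation}
The recursion for $\beta_t-\Phi^\top\mu$ has the same form, with noise $\xi_i'=A_i(Y_i-\mu_i)$ and residual $\mu-\Phi\Phi^\top\mu$. Hence $\Phi\overline\beta-\mu=\Phi\overline U'+E'$, where $(\overline U',E')$ satisfies the bounds in \eqref{eq:pass} with $\Delta_\mu$ in place of $\Delta_r$.

\subsection{Remainder and balance}
Fix $b$, and take $(\overline U,E)$ from block $b+1$ and $(\overline U',E')$ from block $b+2$. Let $\mathbf A$ be the diagonal matrix with entries $A_i\one[i\in I_b]$. The $b$-th summand of \eqref{eq:aipw}, minus $\sum_{i\in I_b}(\mu_i+A_ir_i(Y_i-\mu_i))$, equals
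\begin{align*}
&\sum_{i\in I_b}\xi_i(\Phi\overline U'+E')_i+\sum_{i\in I_b}\xi_i'(\Phi\overline U+E)_i\\
&\qquad-\overline U^\top\Phi^\top\mathbf A(\Phi\overline U'+E')-E^\top\mathbf A\Phi\overline U'-E^\top\mathbf AE' .
\end{align*}
The three blocks are independent. Each of the first four terms is therefore the inner product of a centered vector with covariance at most $CI$ and an independent vector. Since $\|\Phi\|,\|\mathbf A\|\le1$, each is centered with second moment at most $C(1+k+\Delta_r^2+\Delta_\mu^2)$. Let $Z$ be the sum of these terms over $b$, and let $Z'$ be the sum of the fifth terms. By independence,
\[
\|E^\top\mathbf AE'\|_{L_2}\le\|E\|_{L_2}\|E'\|_{L_2}\le C(\Delta_r\Delta_\mu+n^{-1/2}),
\]
where we used $\Delta_r,\Delta_\mu\le C\sqrt n$. This proves the remainder bounds.

Telescoping the backward pass gives $v_0^b=z^{b+1}-\sum_{s=1}^{2L}\Gamma_s^bv_s^b$. Hence
\[
\sum_{i\in G}(1-A_i\widehat r_i)\phi_i=\sum_bv_0^b .
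\]
The vector $z^{b+1}$ is independent of block $b$, and $\E\|z^{b+1}\|^2\le Cn$ by \eqref{eq:pass}. Now \eqref{eq:contract} and \eqref{eq:unroll} give $\E\|v_0^b\|^2\le Cn^{-3}$. \qed

\section{Proof of Lemma~\ref{lem:decomp}}\label{app:decomp}
Let $\varepsilon\coloneqq c_1/\log^3n$, where $c_1\le1$ is a small constant fixed in Appendix~\ref{app:trim}. We identify an index set $S$ with the list $(x_i)_{i\in S}$. If a class contains a cube of positive half-width on $S$, these points are necessarily distinct. Define
\[
w(\cF,S)\coloneqq\min\Big\{1,\ \min_{V\subset\R^S,\ \dim V\le\varepsilon|S|}\ \sup_{f\in\cF}\frac{\dist(f,V)}{\sqrt{|S|}}\Big\}.
\]
The inner minimum exists by compactness and lower semicontinuity. For a minimizing $V$ and $M\ge1$,
\begin{equation}\label{eq:width}
\dist(f,V)\le M\,w(\cF,S)\sqrt{|S|}\qquad\text{for all $f\in\cF$ with $|f|\le M$ on $S$}.
\end{equation}

\subsection{From widths to cubes}
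\begin{lemma}\label{lem:cube}
Let $\cF$ be symmetric, convex, and of type~2 with constant $T$. Suppose that $N=|S|\le n$, $\varepsilon N\ge16$, and $w(\cF,S)\ge\delta>0$. Then, on some subset of $S$ of size at least $\varepsilon N/32$, the class $\cF$ contains the cube of half-width $\delta\sqrt\varepsilon/(24T)$.
\end{lemma}
\begin{proof}
Let $k=\lfloor\varepsilon N/2\rfloor$, and let $\mathcal Q$ be the convex hull of $\{vv^\top:v\in\cF|_S\}$. We claim that the $k$-th largest eigenvalue of some $\Sigma\in\mathcal Q$ exceeds $\delta^2/4$. Suppose not, and let $\Pi$ range over the compact convex set $\{0\preceq\Pi\preceq I,\ \tr\Pi\le k\}$. The minimax theorem gives
\[
\min_\Pi\sup_{\Sigma\in\mathcal Q}\tr\big((I-\Pi)\Sigma\big)=\sup_{\Sigma\in\mathcal Q}\min_\Pi\tr\big((I-\Pi)\Sigma\big)\le N\delta^2/4 .
\]
For a minimizing $\Pi$, let $V$ be spanned by its eigenvectors with eigenvalue at least $1/2$. Then $\dim V\le2k\le\varepsilon N$, and $\dist(v,V)^2\le2v^\top(I-\Pi)v\le N\delta^2/2$ for all $v\in\cF|_S$. This contradicts $w(\cF,S)\ge\delta$.

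Thus $\Sigma\succeq(\delta^2/4)\Phi\Phi^\top$ for some $\Sigma\in\mathcal Q$ and some $\Phi$ with $k$ orthonormal columns. Apply Proposition~\ref{prp:ri} to the rows of $\Phi$. Since $k\ge\varepsilon N/4$, we obtain $S'\subset S$ with $|S'|\ge\varepsilon N/16$ on which the principal submatrix of $\Sigma$ is at least $s^2I$, where $s=\delta\sqrt\varepsilon/8$. In particular, $\cF|_{S'}$ spans $\R^{S'}$, so $\|\cdot\|_{\cF,S'}$ is a finite seminorm.

Write $\Sigma=\sum_ja_j^2(f_j|_S)(f_j|_S)^\top$ with $\sum_ja_j^2=1$. The vector $\sum_jg_ja_jf_j|_{S'}$ has the law of $sg+g'$, where $g$ is standard normal and $g'$ is an independent centered normal vector. For a uniform sign vector $\sigma$, two applications of Jensen's inequality give
\[
T\ge\E\|sg+g'\|_{\cF,S'}\ge s\,\E\|g\|_{\cF,S'}\ge s\sqrt{2/\pi}\,\E\|\sigma\|_{\cF,S'}.
\]
By Markov's inequality, $s\sigma/(3T)\in\cF|_{S'}$ for more than half of the sign vectors. As in the argument of \citet{Elton1983}, the Sauer--Shelah lemma gives at least $|S'|/2$ coordinates on which all signs occur. Convexity then gives the whole cube.
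\end{proof}

\subsection{One round of the decomposition}
Put $J\coloneqq\lceil\log_2n\rceil+1$ and $N_0\coloneqq10^4J/\varepsilon^2$. Suppose that $N\ge N_0$ indices remain unassigned, and let $m\coloneqq\lfloor\varepsilon N/(128J)\rfloor$. Then $\varepsilon m\ge16$ and $m\ge\varepsilon N/(256J)$.

Repeatedly remove a set $S$ of $m$ indices that minimizes $w(\cM,S)$ among the indices still available, until fewer than $m$ are left. Sort the removed sets into $J$ bins according to whether $w(\cM,S)$ lies in $(2^{-j},2^{-j+1}]$ for some $1\le j<J$, or in $[0,2^{-J+1}]$. Call the union $G$ of the sets in a bin a \emph{candidate} if $|G|\ge N/(4J)$. At most $m+N/4\le N/2$ indices lie in no candidate.

For a candidate $G$, let $V$ be the sum of three spaces: a minimizing space for $w(\cH,G)$, the direct sum of the minimizing spaces for $w(\cM,S)$ over the sets in its bin, and the functions constant on the cells of $\cC_n$. Since $\log n\le1/\varepsilon\le\varepsilon|G|$, we have $\dim V\le3\varepsilon|G|$.

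Let $h$ and $\mu$ be as in (ii). In the last bin, \eqref{eq:width} gives $\dist(h,V)\dist(\mu,V)\le C|G|/n$. In any other bin $(\eta,2\eta]$, it gives
\[
\dist(h,V)\dist(\mu,V)\le C|G|\,\delta\eta,\qquad\delta\coloneqq w(\cH,G).
\]
We now bound $\delta\eta$, assuming $\delta>0$. By Lemma~\ref{lem:cube}, $\cH$ contains a cube of half-width $\delta\sqrt\varepsilon/(24T)$ on at least $\varepsilon|G|/32\ge m$ indices of $G$. Let $S^*$ consist of $m$ of them. All of $G$ was available when the first set in its bin was removed, and that set was a minimizer. Hence $w(\cM,S^*)>\eta$. Applying Lemma~\ref{lem:cube} to $\cM$ on $S^*$ gives at least $\varepsilon m/32$ indices on which both classes contain cubes. By the definition of $\lambda_n$,
\[
\frac{\varepsilon m}{32}\cdot\frac{\varepsilon\,\delta\eta}{(24T)^2}\le n\lambda_n,\qquad\text{so}\qquad N\delta\eta\le\frac{CT^2J\,n\lambda_n}{\varepsilon^3}.
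\]
Summing over the candidates of this round, we obtain
\begin{equation}\label{eq:round}
\sum_G\dist(h,V)\dist(\mu,V)\le C\Big(\frac Nn+\frac{T^2J\,n\lambda_n}{\varepsilon^3}\Big).
\end{equation}

\subsection{From candidates to groups}\label{app:trim}
We remove points of high leverage, in the spirit of \citet{Dunagan2004}. Put $\ell\coloneqq1/(144L\log n)$ and $\rho\coloneqq n^{-3}$. Let $\phi_i^\top$ be the rows of an orthonormal basis of $V$, and let $k=\dim V$. Start with $G'=G$, and write $\Sigma\coloneqq\sum_{i\in G'}\phi_i\phi_i^\top$ for the current $G'$. Delete indices $i$ with $\phi_i^\top(\Sigma+\rho I)^{-1}\phi_i>\ell/2$, one at a time, until none is left.

Each deletion multiplies $\det(\Sigma+\rho I)$ by at most $e^{-\ell/2}$. This determinant starts at $(1+\rho)^k$ and stays at least $\rho^k$. The number of deletions is thus at most
\[
2k\ell^{-1}\log(1+n^3)\le C\varepsilon|G|\log^3n\le|G|/4,
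\]
provided that $c_1$ is small.

Let $(s_j,u_j)$ be the eigenpairs of the final $\Sigma$. The vectors $(\phi_i^\top u_j/\sqrt{s_j})_{i\in G'}$ with $s_j\ge\rho$ form an orthonormal basis of a space $V'\subset\R^{G'}$. Its rows have squared norm at most $2\phi_i^\top(\Sigma+\rho I)^{-1}\phi_i\le\ell$. Projecting $f\in\R^G$ onto $V$, restricting to $G'$, and dropping the directions with $s_j<\rho$ shows that
\begin{equation}\label{eq:trim}
\dist(f|_{G'},V')\le\dist(f,V)+n^{-3/2}\|f\|.
\end{equation}
Assign the indices of $G'$ independently and uniformly to $6L$ folds. By Proposition~\ref{prp:chernoff} with $a=1/(6L)$, condition \eqref{eq:fold} fails for $V'$ with probability at most $12Ln\cdot n^{-3}$. This is less than one for $n\ge n_0$, so some assignment makes $(G',V')$ a group.

\subsection{Iteration}
After one round, at most $3N/4$ indices remain unassigned. We repeat until fewer than $N_0\le C\log^7n$ remain. There are at most $C\log n$ rounds, each with at most $J$ groups, and the values of $N$ sum to at most $4n$. This proves (i). For vectors bounded by $1/c_0$, the last term of \eqref{eq:trim} is at most $C/n$, which proves (iii). For the same reason, trimming increases each product in \eqref{eq:round} by at most $C/\sqrt n$. Summing \eqref{eq:round} over the rounds proves (ii).

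Finally, the inequalities in \eqref{eq:fold} are strict, and (ii) and (iii) concern bounded vectors. After enlarging $C$, we may therefore perturb the spaces so that they are spanned by rational vectors. There are countably many such configurations of groups. By Assumption~\ref{asm:class}, the set of $(x_1,\dots,x_n)$ for which a given configuration satisfies (i)--(iii) is measurable. We choose the first valid configuration in a fixed enumeration. \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:normal}}\label{app:main}
\subsection{Upper bound and asymptotic normality}
It suffices to consider $n\ge n_0$. Let $\zeta_n$ be the sum of $\E(f(X)-\E[f(X)\mid\cC_n])^2$ over the four functions $f=h_0(d,\cdot)$ and $f=\mu_0(d,\cdot)$. For each of them, Lemma~\ref{lem:decomp}(iii) with $u=\E[f\mid\cC_n]$ gives
\[
\E\sum_q\dist(f,V_q)^2\le2n\zeta_n+C .
\]
Apply Proposition~\ref{prp:group} to each group and arm. Given the covariates, the variables $Z$ of different groups are independent and centered, so their variances add. We bound the sum of the variables $Z'$ by Minkowski's inequality and Lemma~\ref{lem:decomp}(ii). The unassigned units contribute at most $C\log^7n$ to $n\widetilde\tau_n$. Altogether,
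\[
\E(\widehat\tau_n-\widetilde\tau_n)^2\le\frac Cn\Big(\frac1{\log^3n}+\zeta_n\Big)+C\big(T^2\lambda_n\log^{11}n\big)^2 .
\]
Since $\zeta_n\le C$ and $\E(\widetilde\tau_n-\tau_0)^2\le C/n$, the upper bound of Theorem~\ref{thm:main} follows. For fixed $P_0$, martingale convergence gives $\zeta_n\to0$. The central limit theorem for $\widetilde\tau_n$ then proves Theorem~\ref{thm:normal}.

\subsection{Lower bound}
We take $Y(0)=0$ and $Y(1)\in\{\pm1\}$ throughout. The two-point argument with $e_0=1/2$ and $\mu_0(1,\cdot)=\pm c/\sqrt n$ gives $R_n\ge c/\sqrt n$. Now let $(m,\delta,\eta)$ be attained at $x_0,\dots,x_{m-1}$, with $m\le n$.

\paragraph{Priors.} Choose an integer $Q\le C\log n$ with $\sum_{j>Q}6^j/j!\le1/(10n)$. The Markov brothers' inequality states that $|f'(0)|\le2Q^2\max_{[0,1]}|f|$ for polynomials of degree at most $Q$. By the Hahn--Banach and Riesz representation theorems, there is a signed measure $\nu$ on $[0,1]$ with total variation $\|\nu\|\le2Q^2$ and
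\[
\int p^j\,\nu(\mathrm dp)=\one[j=1],\qquad0\le j\le Q .
\]
Let $s=\mathrm d\nu/\mathrm d|\nu|\in\{\pm1\}$. Under the prior $\pi_\pm$, draw $p\sim|\nu|/\|\nu\|$ and an independent uniform sign $\sigma$, and set $\omega=\mp s(p)\sigma$. Then
\begin{equation}\label{eq:diff}
(\pi_+-\pi_-)(\mathrm dp,\sigma,\omega)=-\frac{\sigma\omega}{2\|\nu\|}\,\nu(\mathrm dp).
\end{equation}
Draw $(p_i,\sigma_i,\omega_i)$ independently from $\pi_\pm$ for $1\le i<m$, and put $\sigma_0=1$ and $\omega_0=0$. With $t=\delta/8$, define
\[
e_0(x_i)=\frac{1+t\sigma_i}2,\qquad r_i=\frac1{e_0(x_i)}\le3,\qquad\mu_0(1,x_i)=\eta\omega_i .
\]
Give mass $4n$ to $x_0$ and mass $p_ir_i$ to $x_i$ for $i\ge1$. Dividing by the total mass $W\in[4n,7n]$ defines the distribution of $X$. By \eqref{eq:twovalue}, the resulting $P_0$ belongs to $\cP$.

\paragraph{Separation.} We have $W\tau_0=\sum_{i\ge1}p_ir_i\eta\omega_i$. Under $\pi_\pm$, this sum has variance at most $9n$ and, by \eqref{eq:twovalue}, mean $\pm\Delta$, where
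\[
\Delta=\frac{2t\eta(m-1)}{(1-t^2)\|\nu\|}\ge\frac{(m-1)\delta\eta}{8Q^2}.
\]
Since $\delta\eta m/n\le1/n+8Q^2\Delta/n$, it suffices to prove $R_n\ge c\Delta/n$. The two-point bound does so if $\Delta<20\sqrt n$. Otherwise, Chebyshev's inequality shows that $\pm\tau_0\ge\Delta/(14n)$ with probability at least $0.9$ under $\pi_\pm$.

\paragraph{Indistinguishability.} Draw a sample from $P_0$ whose size is Poisson with mean $W$. The data at $x_0$ have a fixed law. At $x_i$ with $i\ge1$, the numbers $\mathbf N=(N_1,N_2,N_3)$ of treated units with $Y=1$, treated units with $Y=-1$, and controls are independent Poisson variables. Omitting $i$, their means are $pa_1,pa_2,pa_3$, where
\[
a_1=\frac{1+\eta\omega}2,\qquad a_2=\frac{1-\eta\omega}2,\qquad a_3=r-1 .
\]
Expand their probability mass function as
\[
e^{-pr}\prod_{l=1}^3\frac{(pa_l)^{N_l}}{N_l!}=\sum_{j\ge0}p^j\,b_j(\mathbf N;\sigma,\omega),\qquad\text{where}\quad\sum_{\mathbf N}|b_j|\le\frac{(2r)^j}{j!}\le\frac{6^j}{j!}.
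\]
The coefficients $b_0$ and $b_1$ are affine in $(\sigma,\omega)$, so the factor $\sigma\omega$ in \eqref{eq:diff} annihilates them. The measure $\nu$ annihilates the terms with $2\le j\le Q$. Hence the two mixtures differ by at most $1/(10n)$ in total variation at each point. The points are independent under both mixtures, so the overall distance is at most $0.1$.

\paragraph{Reduction.} Let an estimator have worst-case error $R$. Apply it to the first $n$ Poisson observations in a random order, and guess the prior from its sign. Fewer than $n$ observations are available with probability at most $4/(9n)\le0.15$. Each error probability is therefore at most $0.1+0.15+(14nR/\Delta)^2$, while the two error probabilities sum to at least $0.9$. Thus $R\ge c\Delta/n$. \qed

\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}
Let $\delta=n^{-1/3}$, $p=\lceil ne^{n\delta^2}\rceil$, and $\cX=\{\pm1\}^p$, so that $\log p\le Cn^{1/3}$. Let $\cA$ be the convex hull of the functions $\pm1,\pm x_1,\dots,\pm x_p$, and let $\cB$ consist of all functions bounded by $1$. With $[-6,6]$ denoting constant functions, the two pairs are
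\[
(\cH,\cM)=([-6,6]+\delta\cA,\ \cB)\qquad\text{and}\qquad(\cH,\cM)=([-6,6]+\delta\cB,\ \cA).
\]
The claimed type-2 constants follow from the bound $C\sqrt{\log n}$ on the expected largest absolute value of $n+1$ centered normal variables with variances at most one.

\paragraph{Lower bound.} Let a direct IPW estimator $\widehat\tau$ have worst-case error $R$. Take $X$ uniform and $Y(0)=0$. Under $P_*$, let $e_0=1/2$ and let $Y(1)$ be an independent uniform sign. Then
\[
\E_*\sum_iD_i\widehat h_i(1)^2\le n^2R^2 .
\]
With $t=\delta/8$, let $P_j$ have $e_0(x)=(1+tx_j)/2$ and $Y(1)=(x_j-t)/2$ at $X=x$. By \eqref{eq:twovalue}, $P_j$ lies in both models, and its ATE is $-t/2$. The likelihood ratio of the covariates and treatments with respect to $P_*$ is $\Lambda_j=\prod_i(1+t(2D_i-1)X_{ij})$. Therefore,
\[
\frac1p\sum_j\E_j\widehat\tau=\frac1{2n}\sum_i\E_*\big[D_i\widehat h_i(1)Z_i\big],\qquad Z_i\coloneqq\frac1p\sum_j\Lambda_j(X_{ij}-t).
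\]
Under $P_*$ and given treatments with $D_i=1$, the summands of $Z_i$ are independent and centered. Hence $\E_*[D_iZ_i^2]\le4(1+t^2)^n/p\le4/n$. By the Cauchy--Schwarz inequality, the displayed average is at most $R$ in absolute value. It is also within $R$ of $-t/2$, so $R\ge t/4$.

\paragraph{Upper bound.} Fix an arm and use the notation of Section~\ref{sec:method}. Write $r_i=a+\delta f(X_i)$, where $f\in\cA$ for the first pair and $f\in\cB$ for the second. Let $y_i\in[-1,1]$ depend only on $X_i$ and the earlier observations. We estimate $\E Y(d)$ by $\frac1n\sum_iy_i+\overline y$, where $\overline y$ is the mean of $Y_i-y_i$ over the units with $A_i=1$. Empty means are zero.

By orthogonality of martingale differences, $\frac1n\sum_i(y_i+A_ir_i(Y_i-y_i))$ is within $Cn^{-1/2}$ of $\E Y(d)$ in $L_2$. It exceeds our estimate by
\[
\overline y\Big(\frac1n\sum_iA_ir_i-1\Big)+\delta\big(\Xi(f)-\overline f\,\Xi(1)\big),\qquad\Xi(f)\coloneqq\frac1n\sum_iA_i(Y_i-y_i)f(X_i),
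\]
where $\overline f\in[-1,1]$ is the mean of $f$ over the units with $A_i=1$. The first term is $O(n^{-1/2})$ in $L_2$. It thus suffices to make $\Xi(f)$ and $\Xi(1)$ of order $n^{-1/6}$ in $L_2$.

Let $f_i\in\cA$ be given by Proposition~\ref{prp:hedge} with $F_i(f)=A_i(Y_i-y_i)f(X_i)$. For the first pair, take $y_i=\operatorname{sign}f_i(X_i)$. Then $F_i(f_i)\le0$, so $\sup_{f\in\cA}|\Xi(f)|\le Cn^{-1/3}$. For the second pair, take $y_i=f_i(X_i)$. Comparing with $\mu_0(d,\cdot)\in\cA$ and taking expectations gives
\[
\frac1n\sum_i\E\big[A_i(\mu_i-y_i)^2\big]\le Cn^{-1/3}.
\]
Splitting $Y_i-y_i$ at $\mu_i$ then gives $\|\Xi(f)\|_{L_2}\le Cn^{-1/6}$ for each fixed $f\in\cB$. \qed

\section{Proof of Theorem~\ref{thm:inv}}\label{app:inv}
Assume $\delta>0$, and let an inversion IPW estimator have finite worst-case error $R$. Take $X$ uniform on the $m$ points and $e_0=(1+t\sigma)/2$, where $\sigma$ is a uniform sign vector on these points and $t=\min\{\delta,\sqrt{m/n}\}/48$. Expectations below average over $\sigma$, the data, and a uniform index $i$. We abbreviate $e=e_0(X_i)$, $\widehat e=\widehat e_i$, and $\sigma_i=\sigma(X_i)$, and put
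\[
\chi\coloneqq\frac{|e-\widehat e|}{\sqrt{\widehat e(1-\widehat e)}}.
\]
Given $\sigma$ and the covariates, $\widehat e$ is independent of $D_i$. Its law does not depend on the outcomes, for which we make two choices.

First, take $Y(1)=e_0(X)/2$ and $Y(0)=-(1-e_0(X))/2$. These functions belong to $\cM$ on the support because $t\le\eta$, and $\tau_0=1/2$. The identity
\[
\frac{e^2}{\widehat e}+\frac{(1-e)^2}{1-\widehat e}=1+\chi^2
\]
shows that the average bias is $\E\chi^2/2$. Hence $\E\chi^2\le2R$.

Second, take $Y(1)=\eta\sigma(X)$ and $Y(0)=0$. With $u\coloneqq1/(2\widehat e)-1$, the average bias satisfies
\[
R\ge\eta\,\E\Big[\sigma_i\Big(\frac e{\widehat e}-1\Big)\Big]=\eta\,\E\Big[\sigma_iu+\frac t{2\widehat e}\Big]\ge\eta\Big(\E[su]+\frac t2\Big),
\]
where $s$ is the conditional mean of $\sigma_i$ given $i$, the covariates, and $(D_j)_{j\ne i}$. By Bayes' rule, $s=\tanh(Z\operatorname{artanh}t)$ with $Z=\sum_{j\ne i}\one[X_j=X_i](2D_j-1)$. Since $\E Z^2\le n/m+(nt/m)^2\le2n/m$, we have $|s|\le1$ and $\|s\|_{L_2}\le3t\sqrt{n/m}$.

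If $\widehat e\ge1/4$, then $|u|\le4|e-\widehat e|+2t\le2\chi+2t$. Otherwise, $e-\widehat e\ge3/16$ and $|u|\le1/(2\widehat e)\le15\chi^2$. Combining these bounds gives
\[
\frac R\eta\ge\frac t2-6t\sqrt{\frac nm}\big(\sqrt{2R}+t\big)-30R .
\]
Either $R>m/(4608n)$, or the middle term is at most $t/4$ in absolute value and $R\ge\eta t/124$. Because $\delta\le\eta$, we have $\eta\sqrt{m/n}\ge\sqrt{\delta\eta\cdot m/n}\ge\min\{\delta\eta,m/n\}$. Both cases therefore give the theorem. \qed

\section{Verification of the examples}\label{app:examples}
\paragraph{Type 2.} For a linear space, $\|\cdot\|_{\cF,S}$ vanishes on $\cF|_S$. For a Hilbert ball, $\|f|_S\|_{\cF,S}$ is at most the norm of $f$ divided by the radius. Both give $T=1$.

For the other classes, $\|f|_S\|_{\cF,S}$ is at most a constant times the largest absolute value of $O(n^2)$ linear functionals of $f$, each bounded by one on $\cF$. For bounded classes, these are the normalized point values. For Lipschitz classes, we add the difference quotients and use McShane's extension followed by truncation. For H\"older balls, viewed as restrictions of balls on $\R^K$, they are the derivatives at the points and the normalized Taylor remainders between pairs of points. Whitney's theorem extends such data with a norm bound that does not depend on $S$ \citep[Chapter~VI, Theorem~4]{Stein1970}. At $\sum_jg_ja_jf_j$, each functional is centered normal with variance at most one. Hence $T\lesssim\sqrt{\log n}$.

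\paragraph{Joint width.} The linear case follows from the definition, and the Lipschitz case follows from McShane's extension.

For the RKHS case, if $\mathbf K(S)$ is invertible, the restricted ball is $\{v:v^\top\mathbf K(S)^{-1}v\le\rho^2\}$. It contains the cube of half-width $b(S)$, which gives the lower bound. Conversely, suppose that the ball contains a cube of half-width $\delta\in(0,1]$ on $m$ points. Averaging over the vertices gives $\tr\mathbf K(S)^{-1}\le\rho^2/\delta^2$. Thus $\mathbf K(S)\succeq m\delta^2\Pi/(2\rho^2)$ for a projection $\Pi$ of rank $k\ge m/2$. Apply Proposition~\ref{prp:ri}, or take the largest diagonal entry of $\Pi$ if $k<4$. We obtain at least $m/16$ points, all of whose nonempty subsets $S'$ satisfy $b(S')\ge\delta/4$. Repeating the argument on these points for the second kernel gives the upper bound.

For a H\"older ball, disjoint bumps around $m$ grid points give a cube with $\delta\asymp m^{-\alpha/K}$, and the same grid serves both classes. Conversely, on any $m$ points, a space of piecewise polynomials of dimension less than $m$ approximates the ball uniformly within $O(m^{-\alpha/K})$. Let $a\ne0$ be a vector orthogonal to its restriction. Pairing $a$ with the cube element $\delta\operatorname{sign}(a)$ gives $\delta\lesssim m^{-\alpha/K}$. Therefore, $\lambda_n\asymp\max_{m\le n}m^{1-(\alpha+\beta)/K}/n$.

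\end{document}
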